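\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\amax}{\alpha_{\mathrm{max}}}
\newcommand{\alow}{\alpha_{\mathrm{low}}}
\newcommand{\Lmax}{L_{\mathrm{max}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Convergence Proof for Stochastic Line Search Methods\\
with General Directions under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Lapucci and Pucci on the linear convergence of stochastic line search methods with general directions, for PL functions under interpolation. A single bound on difference quotients is applied twice: to the steps that the line search rejects and to the step that it accepts. The outcome is an inequality that holds for every sample and does not contain the step size. The theorem then follows by taking one conditional expectation, with the same assumptions, the same contraction factor and the same complexity guarantees. The argument also gives a smaller constant for preconditioned directions.
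\end{abstract}

\section{Introduction}
\label{sec:intro}

The setting of this work is the unconstrained minimization of an average of smooth functions,
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where neither $f$ nor its terms need be convex. When $N$ is large, as it is in the training of learning models, the standard tools are stochastic gradient descent (SGD) \cite{robbins} and its variants, which sample only a few terms at each iteration; see \cite{bottou} for a survey.

For over-parametrized models, all the terms in \eqref{eq:problem} can often be minimized at the same point. In this regime, known as interpolation, SGD with a constant step converges linearly under strong convexity or under the Polyak--{\L}ojasiewicz (PL) condition \cite{ma,vaswanifast}. Linear rates were later obtained for adaptive steps as well, chosen by an Armijo search on the sampled function \cite{vaswani}, by a Polyak rule \cite{loizou} or by a nonmonotone search \cite{galli}.

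These results concern steps along the negative stochastic gradient. Lapucci and Pucci \cite[Th.~5.3]{lp} extended the linear rate for PL functions to general directions, provided these are related to the stochastic gradient and satisfy a covariance bound. Their proof first finds an interval of acceptable steps, then counts the backtracks, deduces a lower bound on the step from the count, estimates the mean direction, and finally works through a chain of expectations weighted by the reciprocal of the random step.

Here we show that much of this work can be avoided. Everything the theorem needs from the line search follows from one inequality, valid for both the sampled and the true objective, and the step size can be eliminated before any expectation is taken. The only analytic fact we quote is the descent lemma. The elementary estimates that remain are inherited from the literature, as we detail below; our contribution is the shorter route through them. We also correct the exponent in the statement of \cite[Th.~5.3]{lp}, a change that slightly strengthens it whenever it yields a linear rate.

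We proceed as follows. Section~\ref{sec:prelim} describes the algorithm and the earlier analyses, and Section~\ref{sec:setting} collects the hypotheses on the objective. The deterministic half of the proof is in Section~\ref{sec:ls}. Section~\ref{sec:conv} contains the probabilistic half and a comparison with the original argument. Section~\ref{sec:conc} concludes.

\section{Preliminaries and Related Works}
\label{sec:prelim}

We keep the notation of \cite{lp}. The starting point $x^0$ is given, and $\E_k[\cdot]=\E[\cdot\mid x^k]$. At iteration $k$ a random function $f_k$ is drawn, for instance a mini-batch average; the index $k$ always refers to this estimator, and never to a term of \eqref{eq:problem}. The estimator is unbiased, that is,
\[
\E_k[f_k(x)]=f(x),\qquad \E_k[\nabla f_k(x)]=\nabla f(x)
\]
at every point $x$ that is fixed given $x^k$. We abbreviate $g_k=\nabla f_k(x^k)$. For parameters $\gamma,\delta\in(0,1)$, a direction $d_k$ and an initial step $\alpha_0^k>0$, an iteration consists of two operations:
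\begin{enumerate}[(a)]
\item the trial steps $t=\delta^j\alpha_0^k$, $j=0,1,\ldots$, are tested in turn against the stochastic Armijo condition \cite{armijo,vaswani,fan}
\begin{equation}
\label{eq:armijo}
f_k(x^k+td_k)\le f_k(x^k)+\gamma t\,g_k^Td_k;
\end{equation}
\item the first one to pass, $\alpha_k=\delta^{j_k}\alpha_0^k$, gives the new point $x^{k+1}=x^k+\alpha_kd_k$.
\end{enumerate}
Both $d_k$ and $\alpha_0^k$ may depend on $f_k$ and on the past.

The obstacle in the analysis is that $\alpha_k$ and $d_k$ come from the same sample, so $\alpha_k$ cannot be taken out of an expectation. For the Polyak step, Loizou et al.\ \cite[Th.~3.6]{loizou} overcame it by dividing the descent inequality by the step and bounding the quadratic term by the sampled optimality gap. Galli et al.\ \cite[Th.~3]{galli} carried that analysis over to line searches, and Lapucci and Pucci \cite{lp} to general directions. We use the same device. From \cite{lp}, which is the closest work, we also take the estimate \eqref{eq:M} and the covariance computation \eqref{eq:mean}, both derived again below. Bounding a backtracking step through the last rejected trial is a classical idea; see \cite[Sec.~3.1]{nw}.

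Later works have studied stochastic line searches for specific momentum methods: a conjugate gradient type scheme with persistent mini-batches \cite{lpmomentum}, and heavy ball with a modified Armijo rule \cite{zhang}. We know of no proof of the general theorem simpler than the one in \cite{lp}, which we therefore take as the term of comparison.

\section{The Interpolation Setting}
\label{sec:setting}

Throughout, $f$ has a global minimizer $x^*$, and we write
\[
\Delta_k=f(x^k)-f(x^*)\ge0.
\]
The gradients of $f$ and $f_k$ are Lipschitz continuous, with constants $L$ and $L_k$ that are at most $\Lmax$. The \emph{descent lemma} thus applies to both functions with the same constant:
\begin{equation}
\label{eq:descent}
h(y)\le h(x)+\nabla h(x)^T(y-x)+\frac{\Lmax}{2}\|y-x\|^2,
\qquad x,y\in\R^n,\quad h\in\{f,f_k\}.
\end{equation}
Three further properties enter the theorem.

\begin{definition}[{\cite[Def.~3.1]{lp}}]
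\emph{Minimizer interpolation} holds if every global minimizer of $f$ is a global minimizer of every $f_k$.
\end{definition}

\begin{definition}[\cite{polyak}]
The \emph{PL condition} holds with constant $\mu>0$ if $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))$ for all $x$.
\end{definition}

\begin{definition}[\cite{schmidt}]
The \emph{strong growth condition} (SGC) holds with constant $\rho>0$ if $\E_k[\|\nabla f_k(x)\|^2]\le\rho\|\nabla f(x)\|^2$ for all $x$ and $k$.
\end{definition}

The first two properties imply the third with $\rho=\Lmax/\mu$. Indeed, interpolation and \eqref{eq:descent} at $y=x-\nabla f_k(x)/\Lmax$ give $\|\nabla f_k(x)\|^2\le2\Lmax(f_k(x)-f_k(x^*))$, and it remains to average and apply the PL condition. As in \cite{lp}, however, $\rho$ will denote any constant for which the SGC holds.

Lastly, for random vectors $u$ and $v$ we set
\[
\Cov_k(u,v)=\E_k[u^Tv]-\E_k[u]^T\E_k[v],\qquad \Var_k(u)=\Cov_k(u,u)\ge0 .
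\]

\section{A Deterministic Bound for the Line Search}
\label{sec:ls}

In this section the sample is fixed and no expectations appear. We need the first of the two conditions that \cite{lp} imposes on the directions.

\begin{assumption}[{\cite[Assumption~4.1]{lp}}]
\label{ass:sgr}
For some constants $c_1,c_2>0$ and every $k$,
\[
\|d_k\|\le c_1\|g_k\|,\qquad g_k^Td_k\le-c_2\|g_k\|^2 .
\]
\end{assumption}

Let us set
\[
p_k=-g_k^Td_k,\qquad M=\frac{\Lmax c_1^2}{2c_2},\qquad \alow=\frac{1-\gamma}{M},
\]
so that $\alow$ is the same threshold as in \cite{lp}. By the assumption, $\|d_k\|^2\le c_1^2\|g_k\|^2\le(c_1^2/c_2)\,p_k$, and hence
\begin{equation}
\label{eq:M}
0\le\frac{\Lmax}{2}\|d_k\|^2\le Mp_k .
\end{equation}
This is the only property of $d_k$ used in the next result.

\begin{proposition}
\label{prop:path}
Suppose that minimizer interpolation and Assumption~\ref{ass:sgr} hold, and that $\delta\alow\le\alpha_0^k\le\amax$. Then the line search stops after $j_k\le1+\log_{1/\delta}(\amax/\alow)$ backtracks, and
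\begin{equation}
\label{eq:path}
\frac{\Delta_{k+1}}{\amax}\le\frac{\Delta_k}{\delta\alow}+\nabla f(x^k)^Td_k+\frac M\gamma\bigl(f_k(x^k)-f_k(x^*)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:descent} and \eqref{eq:M}, for every $t>0$ and $h\in\{f,f_k\}$,
\begin{equation}
\label{eq:slope}
\frac{h(x^k+td_k)-h(x^k)}{t}\le\nabla h(x^k)^Td_k+Mtp_k .
\end{equation}
Take $h=f_k$. If $t$ is rejected, the left-hand side exceeds $-\gamma p_k$, so $(1-\gamma)p_k<Mtp_k$, which forces $t>\alow$. The search therefore stops. Its output is either $\alpha_0^k$ or $\delta$ times a rejected step, so $\delta\alow\le\alpha_k\le\delta^{j_k}\amax$. This gives the bound on $j_k$.

Now take $h=f$ and $t=\alpha_k$. Since $\Delta_k$ and $\Delta_{k+1}$ are nonnegative,
\[
\frac{\Delta_{k+1}}{\amax}-\frac{\Delta_k}{\delta\alow}
\le\frac{\Delta_{k+1}-\Delta_k}{\alpha_k}
\le\nabla f(x^k)^Td_k+M\alpha_kp_k .
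\]
By \eqref{eq:armijo} and interpolation, $\gamma\alpha_kp_k\le f_k(x^k)-f_k(x^{k+1})\le f_k(x^k)-f_k(x^*)$, and \eqref{eq:path} follows.
\end{proof}

The step $\alpha_k$ does not appear in \eqref{eq:path}. Given $x^k$, the right-hand side is an affine function of $d_k$ and $f_k$ with deterministic coefficients, so it can be averaged term by term.

\section{Global Convergence with General Directions}
\label{sec:conv}

Only the term $\nabla f(x^k)^Td_k$ in \eqref{eq:path} has a mean that is not already known. It is controlled by the second condition on the directions.

\begin{assumption}[{\cite[Assumption~5.1]{lp}}]
\label{ass:cov}
For some constant $c_3>0$ and every $k$,
\[
\Cov_k(d_k,g_k)\ge-c_3\Var_k(g_k).
\]
\end{assumption}

The moments involved are finite, by the SGC and Assumption~\ref{ass:sgr}. We can now prove the theorem.

\begin{theorem}[{cf.\ \cite[Th.~5.3]{lp}}]
\label{th:main}
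In the setting of Section~\ref{sec:setting}, let $f$ satisfy minimizer interpolation and the PL condition with constant $\mu$, and let $\rho$ be an SGC constant. Suppose that Assumptions~\ref{ass:sgr} and~\ref{ass:cov} hold with $\sigma=c_2-c_3(1-1/\rho)>0$, and that $\delta\alow\le\alpha_0^k\le\amax$ for all $k$. Define
\[
\eta=M\left(\frac1\gamma+\frac1{\delta(1-\gamma)}\right)-2\sigma\mu,
\qquad\text{where } M=\frac{\Lmax c_1^2}{2c_2}.
\]
Then, for all $k\ge0$,
\begin{equation}
\label{eq:rate}
\E[f(x^{k+1})-f(x^*)]\le(\eta\amax)^{k+1}\bigl(f(x^0)-f(x^*)\bigr).
\end{equation}
In particular, if $0<\eta<1/\amax$, convergence is linear, and an expected gap of at most $\epsilon$ is reached within $\mathcal O(\log(1/\epsilon))$ iterations, stochastic gradient evaluations and stochastic function evaluations.
\end{theorem}

\begin{proof}
Let $S=\E_k[\|g_k\|^2]$. Since $\Var_k(g_k)=S-\|\nabla f(x^k)\|^2\ge0$, the SGC gives $\Var_k(g_k)\le(1-1/\rho)S$ and the PL condition gives $S\ge2\mu\Delta_k$. By the two assumptions,
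\begin{equation}
\label{eq:mean}
\begin{aligned}
\nabla f(x^k)^T\E_k[d_k]&=\E_k[g_k^Td_k]-\Cov_k(d_k,g_k)\\
&\le-c_2S+c_3(1-1/\rho)S=-\sigma S\le-2\sigma\mu\Delta_k .
\end{aligned}
\end{equation}
As $f_k$ is unbiased, applying $\E_k$ to \eqref{eq:path} now yields
\[
\E_k[\Delta_{k+1}]\le\amax\left(\frac1{\delta\alow}-2\sigma\mu+\frac M\gamma\right)\Delta_k=\eta\amax\Delta_k .
\]
Total expectation and induction give \eqref{eq:rate}. (If $\eta<0$, the last inequality forces every $\Delta_k$ to vanish almost surely, and \eqref{eq:rate} is trivial.) The complexity claim follows because an iteration uses one stochastic gradient and $j_k+2$ values of $f_k$, and Proposition~\ref{prop:path} bounds $j_k$ uniformly.
\end{proof}

\begin{remark}
In \cite[Th.~5.3]{lp}, bound \eqref{eq:rate} is printed with exponent $k$, although the recursion obtained there gives $k+1$. When $\eta\amax\le1$, the printed bound follows from \eqref{eq:rate}. When $\eta\amax>1$ it can be false, as the following example shows.

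Let $n=1$, and draw $f_k$ uniformly from the two functions $x^2/2$ and $2\min\{x,0\}^2$. Take $d_k=-g_k$, $\gamma=1/4$, $\delta=1/2$ and $\alpha_0^k=\amax=3/2$. All the hypotheses hold, with $\Lmax=4$, $\mu=1/2$, $\rho=2$, $c_1=c_2=c_3=1$ and $\alow=3/8$. From $x^0=1$, the first function leads to $x^1=-1/2$ and the second to $x^1=1$. Thus $\E[\Delta_1]=9/32>1/4=\Delta_0$, contrary to the printed bound at $k=0$.
\end{remark}

\begin{remark}
The constant $c_1$ enters the estimates only through \eqref{eq:M}. Both results therefore hold for any $M>0$ that satisfies \eqref{eq:M} at every iteration, with $\alow$ and $\eta$ computed from that $M$. For example, let $d_k=-H_kg_k$ with $H_k$ symmetric and $c_2I\preceq H_k\preceq c_1I$. Then $\|d_k\|^2=g_k^TH_k^2g_k\le c_1p_k$, so we may take $M=\Lmax c_1/2$, which is smaller by the factor $c_1/c_2$.
\end{remark}

We end the section by identifying the parts of the original proof that are no longer needed.
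\begin{enumerate}[(a)]
\item \emph{The separate study of the Armijo test.} In \cite{lp}, the descent lemma is combined with Assumption~\ref{ass:sgr} in two different computations: one for $f_k$, in Lemma~4.2, and one for $f$, in Theorem~5.3. Inequality \eqref{eq:slope} replaces both. It also explains why the two positive terms of $\eta$ share the factor $M$: the term $M/(\delta(1-\gamma))$ comes from the rejected steps, and $M/\gamma$ from the accepted one.

\item \emph{The counting argument.} Proposition~4.3 of \cite{lp} computes a worst-case number of backtracks, then inverts the logarithms and splits into cases to bound the step. We bound the step directly, and the count is an immediate consequence.

\item \emph{All expectations involving the step.} The proof of \cite[Th.~5.3]{lp} averages while $1/\alpha_k$ is still present, and must then rearrange and bound the resulting weighted means. No such quantity occurs here. Nor do we need the bound on $\|\E_k[d_k]\|$ in \cite[Lemma~5.2]{lp}.
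\end{enumerate}
Removing (b) and (c) also removes two faulty steps. The former uses $\alow/\amax\ge\alow/\alpha_0^k$, and the latter passes through $\E_k[1/\alpha_k]\le1/\E_k[\alpha_k]$. In general these inequalities hold in the opposite direction, by $\alpha_0^k\le\amax$ and by Jensen's inequality, respectively. Both slips are local, and the proof above confirms that the contraction factor is unaffected.

\section{Conclusions}
\label{sec:conc}

We have derived the linear rate of Lapucci and Pucci from the deterministic inequality \eqref{eq:path} and a single conditional expectation, without strengthening their hypotheses or worsening their constants. The two halves of the proof have separate roles. Smoothness, interpolation and the backtracking rule are used in the first, while unbiasedness, the PL and growth conditions and the covariance bound are used only in the second.

This separation may help in future work on the covariance assumption. Any condition that gives $\nabla f(x^k)^T\E_k[d_k]\le-\lambda\Delta_k$ yields \eqref{eq:rate} with $\lambda$ in place of $2\sigma\mu$, and requires no new analysis of the line search.

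\begin{thebibliography}{99}

\bibitem{robbins}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22(3):400--407, 1951.

\bibitem{bottou}
L.~Bottou, F.~E. Curtis and J.~Nocedal.
Optimization methods for large-scale machine learning.
\emph{SIAM Rev.}, 60(2):223--311, 2018.

\bibitem{ma}
S.~Ma, R.~Bassily and M.~Belkin.
The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning.
In \emph{ICML}, 2018.

\bibitem{vaswanifast}
S.~Vaswani, F.~Bach and M.~Schmidt.
Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron.
In \emph{AISTATS}, 2019.

\bibitem{vaswani}
S.~Vaswani, A.~Mishkin, I.~Laradji, M.~Schmidt, G.~Gidel and S.~Lacoste-Julien.
Painless stochastic gradient: interpolation, line-search, and convergence rates.
In \emph{NeurIPS}, 2019. arXiv:1905.09997.

\bibitem{loizou}
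N.~Loizou, S.~Vaswani, I.~Laradji and S.~Lacoste-Julien.
Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence.
In \emph{AISTATS}, 2021. arXiv:2002.10542.

\bibitem{galli}
L.~Galli, H.~Rauhut and M.~Schmidt.
Don't be so monotone: relaxing stochastic line search in over-parameterized models.
In \emph{NeurIPS}, 2023. arXiv:2306.12747.

\bibitem{lp}
M.~Lapucci and D.~Pucci.
Convergence conditions for stochastic line search based optimization of over-parametrized models.
arXiv:2408.03199, 2024.

\bibitem{armijo}
L.~Armijo.
Minimization of functions having Lipschitz continuous first partial derivatives.
\emph{Pacific J. Math.}, 16(1):1--3, 1966.

\bibitem{fan}
C.~Fan, S.~Vaswani, C.~Thrampoulidis and M.~Schmidt.
MSL: an adaptive momentum-based stochastic line-search framework.
In \emph{OPT 2023: Optimization for Machine Learning}, 2023.

\bibitem{nw}
J.~Nocedal and S.~J. Wright.
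\emph{Numerical Optimization}. Second edition, Springer, 2006.

\bibitem{lpmomentum}
M.~Lapucci and D.~Pucci.
Effectively leveraging momentum terms in stochastic line search frameworks for fast optimization of finite-sum problems.
arXiv:2411.07102, 2024.

\bibitem{zhang}
J.~Zhang, Q.~Shi and Y.~Gu.
Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis.
arXiv:2609.36668, 2026.

\bibitem{polyak}
B.~T. Polyak.
Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.

\bibitem{schmidt}
M.~Schmidt and N.~Le~Roux.
Fast convergence of stochastic gradient descent under a strong growth condition.
arXiv:1308.6370, 2013.

\end{thebibliography}

\end{document}
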